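# Who Should Be Kept Neutral in the Internet Market? A Must-Offer Rule Under Log-Concave Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotfi, Sarkar and Kesidis found that a big Content Provider (CP) may withdraw her content from a neutral Internet Service Provider (ISP) in order to move End-Users (EUs) to a non-neutral one. They asked whether such a market needs regulation. We study this question for any number of ISPs, each deciding whether to pay the cost of becoming non-neutral at the time she sets her access fee. We assume full market coverage, a fixed free quality, no access fees below cost, and preferences that are i.i.d. log-concave or of Hotelling type.

Suppose that ISPs may sell premium quality freely, but the CP must offer at least the free quality on every ISP. We prove that an equilibrium exists, and that in every equilibrium neither the CP nor any EU is worse off than in a neutral market with all ISPs active. The total loss of the ISPs, including adoption costs, is at most the gain of the EUs times the ratio of the largest to the smallest neutral margin. Thus, if ISPs differ only in their adoption costs, social welfare cannot fall. No lower quality floor gives this guarantee: for any lower floor, there are markets in which every Nash equilibrium wastes at least about a fraction $1/e$ of the value that the CP may withhold.

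## I. Introduction

In [1] and [2], Lotfi, Sarkar and Kesidis considered a Hotelling market with one neutral ISP, one non-neutral ISP, and a CP who chooses the quality of her content on each of them. They listed five candidates for a Sub-game Perfect Nash Equilibrium (SPNE), and showed that a pure SPNE may not exist. Their numerical comparisons indicate that non-neutrality can either help or hurt the EUs.

Their motivation was the migration of a market from a neutral to a non-neutral regime. In their model, however, the identity of the non-neutral ISP is fixed. A regulator who lifts net neutrality does not know which ISPs will switch, what switching costs them, or how much the EUs and the CP value quality. We ask whether a simple rule makes the migration safe without any of this information.

The rule we find binds the CP. A *must-offer rule* requires her to provide at least the free quality on every ISP. It places no restriction on side-payments.

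### Analytical Results

The assumptions are those of the abstract. They are stated precisely, together with the tie-breaking conventions, in Sections II and IV.

First, under the must-offer rule, we solve the side-payment stage for an arbitrary set of non-neutral ISPs (Theorem 1).

Second, we prove an inequality for log-concave demand (Theorem 2). Let the ISPs improve their offers by arbitrary amounts. For each ISP, count the EUs she would lose if she alone did not improve. The sum of these losses, valued at the smallest neutral margin, is at most the gain of the EUs. The constant is the best possible.

Third, we prove the main result (Theorem 3). Under the must-offer rule, neither the CP nor any EU loses from non-neutrality. If the neutral margins are equal, then social welfare net of adoption costs does not fall either. Otherwise it falls by at most the difference between the average and the smallest neutral margin. This holds for all qualities, sensitivities and adoption costs, and whether the first-stage choices of the ISPs are pure, mixed or correlated.

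Fourth, we show that the floor cannot be lowered (Theorem 4). For any number of symmetric ISPs and any bounded preferences in our class, any lower floor admits parameters for which every Nash equilibrium reduces welfare. This remains true if side-payments are banned.

### Related Works

Welfare comparisons of the two regimes have depended on the model and its parameters; see the survey [3]. Neutrality can raise total surplus in the two-sided market of [4]. It lowers total surplus in the Hotelling duopoly of [5], in which ISPs invest and CPs are small. Ma and Misra [6] proposed a neutral "public option" ISP as a substitute for regulation. In our result no ISP has to be neutral. It is enough that each could stay neutral and keep the content. The closest policy analysis is [7], which studies exclusive contracts between two ISPs and two CPs, and the regulation of such contracts. Must-offer obligations themselves are familiar from broadcasting. We know of no earlier welfare guarantee for costly, partial adoption with an arbitrary number of ISPs and general log-concave preferences.

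The obstacle is business stealing: an ISP adopts partly to take subscribers from her rivals. This force makes entry excessive in [8], and in [9] under log-concave preferences. We show that in a symmetric market it can dissipate the whole benefit of adoption to first order, but never more than the whole benefit.

Several tools are borrowed. The demand model is that of [10], and Lemma 1-1 is the known log-supermodularity of this demand [11]. Theorem 1 adapts marginal-contribution pricing for a submodular buyer [12]. Lemma 2 is an extremal argument in the manner of [13]. Summing one fixed deviation per player is the smoothness method of [14], and Theorem 2 is the new ingredient that makes it work here. The rent dissipation in Theorem 4 resembles that in Bertrand games with entry [15].

### Organization of the Paper

Section II contains the model, Section III the equilibrium analysis, and Section IV the neutral benchmark. The main results are in Section V, and generalizations in Section VI. The longer proofs are in the Appendices.

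## II. Model and Formulations

There are $N\ge2$ ISPs, one CP, and a unit mass of EUs. The free and premium qualities satisfy $0<\tilde q_f<\tilde q_p$. The sensitivities of the CP and of the EUs to quality are $\kappa_{ad}>0$ and $\kappa_u>0$. We write
$$a=\kappa_{ad}(\tilde q_p-\tilde q_f),\qquad b=\kappa_u(\tilde q_p-\tilde q_f).$$

**ISPs.** ISP $i$ has cost $c_i$ per subscriber. She chooses an access fee $p_i=c_i+x_i$, with *margin* $x_i\in[0,\bar x]$. She also chooses to stay neutral ($z_i=0$) or to adopt non-neutrality ($z_i=1$) at cost $K_i\ge0$. Let $P=\{i:z_i=1\}$. Each $i\in P$ asks a side-payment $s_i\in\mathbb R$ for the premium quality. This is $\tilde p\tilde q_p$ in [1], [2]. If $n_i$ is her share of EUs and $q_i$ is the quality on her network, her payoff is
$$\pi_i=x_in_i+s_i\mathbf 1\{q_i=\tilde q_p\}-K_iz_i .$$

**The CP.** The regulator sets a floor $\underline q\in[0,\tilde q_f]$. The CP chooses $q_i\in\{\underline q,\tilde q_f\}$ for $i\notin P$, and $q_i\in\{\underline q,\tilde q_f,\tilde q_p\}$ for $i\in P$. Her payoff is
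$$\pi_{CP}=\kappa_{ad}\sum_i q_in_i-\sum_{i\in P}s_i\mathbf 1\{q_i=\tilde q_p\}.$$
In [1], [2], $\underline q=0$. The **must-offer rule** is $\underline q=\tilde q_f$.

**EUs.** Each EU joins exactly one ISP. Her utility from ISP $i$ is $w_i+\xi_i$, where
$$w_i=v_i+\kappa_uq_i-p_i .$$
Here $v_i$ is a common valuation of ISP $i$, and the integrable random vector $\xi$ describes individual preferences. The market is *symmetric* if $v_i-c_i$ does not depend on $i$. Adoption costs may differ in a symmetric market.

**Assumption 1.** One of the following holds.

- (a) The $\xi_i$ are i.i.d. with a log-concave density $f$ and distribution function $F$.
- (b) $N=2$, and $\xi_1-\xi_2$ has an even log-concave density $\gamma$ with distribution function $\Gamma$.

Case (a) includes logit, Gaussian and uniform preferences. Case (b) includes the Hotelling model of [2] with arbitrary transport costs, after their means are absorbed in $v_1,v_2$.

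**Sequence of the game.**

1. The ISPs simultaneously choose $(z_i,x_i)$.
2. The ISPs in $P$ simultaneously announce $s_i$.
3. The CP chooses the qualities.
4. The EUs choose their ISPs.

We allow randomization in Stage 1, and consider pure strategies in the later stages.

**Assumption 2 (tie-breaking).** Among her optimal quality vectors, the CP chooses one that is maximal in the coordinatewise order. In Stage 2, an ISP who has an optimal offer that would be accepted makes such an offer.

## III. The Sub-Game Perfect Nash Equilibrium

### Stage 4: EUs choose their ISPs

The share of ISP $i$ and the welfare of EUs are
$$D_i(w)=\Pr(w_i+\xi_i>w_j+\xi_j\ \ \forall j\ne i),\qquad EUW(w)=\mathbb E\max_i(w_i+\xi_i).$$
Ties have probability zero, so $\partial EUW/\partial w_i=D_i$. For $i\ne j$, the density of EUs on the boundary between $i$ and $j$ is, in case (a),
$$\phi_{ij}(w)=\int f(t-w_i)f(t-w_j)\prod_{l\ne i,j}F(t-w_l)\,dt .$$
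In case (b) it is $\phi_{ij}(w)=\gamma(w_i-w_j)$. Let $H_i=\sum_{j\ne i}\phi_{ij}$. Then
$$\partial D_i/\partial w_j=-\phi_{ij},\qquad \partial D_i/\partial w_i=H_i. \tag{1}$$
In case (a) these derivatives are continuous everywhere. In case (b), (1) holds except at the endpoints of the support of $\gamma$.

Let $e_i$ be the $i$th unit vector. Write $w\succeq_i w'$ if $w_i-w_j\ge w'_i-w'_j$ for all $j$. This implies $D_i(w)\ge D_i(w')$.

**Lemma 1.**

1. *If $w\succeq_i w'$ and $\epsilon>0$, then*
$$D_i(w+\epsilon e_i)D_i(w')\le D_i(w'+\epsilon e_i)D_i(w),\qquad H_i(w)D_i(w')\le H_i(w')D_i(w).$$
2. *With the other coordinates fixed, $\phi_{ij}(w)$ is non-decreasing in $w_i$ on the range $w_i\le w_j$.*

### Stages 3 and 2: Qualities and side-payments

Let $Y_i=v_i-p_i+\xi_i$, and define the random set
$$\mathcal C=\{i: Y_i+b>\max_jY_j\}.$$
These are the ISPs that could win a given EU by being the only one with the premium quality.

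**Theorem 1.** *Under the must-offer rule, for every $(z,x)$, Stages 2 to 4 have a unique equilibrium outcome. The CP offers $\tilde q_p$ on every ISP in $P$ and $\tilde q_f$ on every other ISP. She pays ISP $i$*
$$R_i(z,x)=a\Pr\big(P\cap\mathcal C=\{i\}\big). \tag{2}$$

With a single non-neutral ISP, (2) is $an_i$, the side-payment of candidate strategy (c) in [2]. Only a few properties of (2) will be needed.

**Definition 1.** A side-payment rule is *admissible* if, for every $(z,x)$, the qualities are as in Theorem 1, and ISP $i$ receives a measurable amount $R_i(z,x)\ge0$ such that:

- (i) $R_i=0$ if $z_i=0$;
- (ii) $R_i$ is non-increasing in $x_i$;
- (iii) $\sum_iR_i\le a\sum_{i\in P}n_i$.

Another example is a regulated *per-subscriber tariff* $R_i=\lambda z_in_i$ with $0\le\lambda\le a$. Under such a tariff and the must-offer rule, the CP earns $a-\lambda\geq 0$ more on each premium EU, so she takes the premium quality on all of $P$.

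### Stage 1: Adoption and access fees

Under an admissible rule, the payoffs in Stage 1 are
$$\pi_i=x_iD_i(w)+R_i(z,x)-K_iz_i,\qquad w_i=v_i+\kappa_u\tilde q_f-c_i+bz_i-x_i. \tag{3}$$
By an *equilibrium* of (3) we mean a correlated equilibrium. This is a distribution of $(z,x)$ such that no ISP gains by replacing her action with a measurable function of it. Pure and mixed Nash equilibria are special cases.

**Corollary 1.** *The rule (2) is admissible. Under the must-offer rule, the game has an SPNE, possibly mixed in Stage 1.*

## IV. Benchmark Case: A Neutral Regime

In the benchmark all ISPs are neutral. The CP offers $\tilde q_f$ everywhere and earns $\kappa_{ad}\tilde q_f$.

**Assumption 3.** The neutral price game, with unrestricted margins, has a pure Nash equilibrium $x^B$ in which every ISP has a positive share. The bound $\bar x$ is any number larger than $\max_ix_i^B$.

A superscript $B$ denotes values at this equilibrium. The first order condition is
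$$D_i(w^B)=x_i^BH_i(w^B),\qquad x_i^B>0. \tag{4}$$
Let $x_{\min}$ and $x_{\max}$ be the smallest and the largest of the $x_i^B$.

**Remark 1.** In the Hotelling model, such an equilibrium exists for all positive transport costs [2, Theorem 4]. It also exists in every symmetric market, with the common margin $x^B=D_1(0)/H_1(0)$. Indeed, by Lemma 1-1, the derivative $D_i-x_iH_i$ of the payoff is then non-negative for $x_i<x^B$ and non-positive for $x_i>x^B$. In symmetric markets we use this equilibrium as the benchmark.

The next theorem compares the benchmark with any improvement of the offers made to the EUs.

**Theorem 2.** *For every $w\ge w^B$ (coordinatewise),*
$$x_{\min}\sum_{i=1}^N\Big[D_i(w^B)-D_i(w_i^B,w_{-i})\Big]\ \le\ EUW(w)-EUW(w^B). \tag{5}$$
*In no market can $x_{\min}$ be replaced by a larger constant.*

**Remark 2.** The $N$ terms on the left refer to $N$ different markets. In the $i$th, ISP $i$ keeps her benchmark offer and all the others improve. The proof raises the offers from the lowest upward, and uses Lemma 1-2 to compare these $N$ markets with a single one.

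## V. The Outcome of the Game and Discussions

Social welfare is $W=EUW+\pi_{CP}+\sum_i\pi_i$. It is net of adoption costs. We write $\Delta$ for the expected value of a quantity minus its benchmark value.

### A. Profits of Entities Under the Must-Offer Rule

**Theorem 3.** *Let Assumptions 1 to 3 hold. Impose the must-offer rule, with the side-payments (2) or any other admissible rule. Then every equilibrium has the following properties.*

1. *With probability one, the CP and almost every EU are at least as well off as in the benchmark, and no ISP that stays neutral is better off.*
2. *The total loss of the ISPs satisfies*
$$-\sum_i\Delta\pi_i\le\frac{x_{\max}}{x_{\min}}\,\Delta EUW .$$
3. *Social welfare satisfies*
$$\Delta W\ \ge\ \Delta\pi_{CP}-\sum_in_i^B\,(x_i^B-x_{\min}).$$

*In particular, $\Delta W\ge\Delta\pi_{CP}\ge0$ in every symmetric market.*

The ratio in item 2 and the sum in item 3 depend only on the margins and shares of the neutral market. The regulator needs no knowledge of $\kappa_u$, $\kappa_{ad}$, $\tilde q_p$ or the $K_i$.

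**Remark 3.** In symmetric markets the constant $1$ in item 2 is tight, and with unequal margins welfare can fall. To see both, take the Hotelling model with transport costs summing to one, and let $\theta=a+b$ be small. Let $K_1$ be prohibitive, and let
$$K_2=(n_2^B+\theta/3)^2-(n_2^B-\theta/6)^2 .$$
At the access fees of candidate strategy (c) of [2], the first term is the gross payoff of ISP 2 when she adopts. The second is her best payoff if she stays neutral. Thus this outcome is an equilibrium. In it, $w_1$ rises by $\theta/3$, $w_2$ rises by $2\theta/3$, and $\Delta\pi_{CP}=0$. Up to $O(\theta^2)$,
$$\Delta EUW=(n_1^B+2n_2^B)\frac{\theta}{3},\qquad \Delta\pi_1+\Delta\pi_2=-(2n_1^B+n_2^B)\frac{\theta}{3}.$$
The two terms cancel if $n_1^B=n_2^B$. Their sum is negative if $n_1^B>n_2^B$.

**Remark 4.** The two increments of $w$ in Remark 3 are exact whenever candidate (c) occurs. Hence every EU gains in that outcome, although the numerical discussion in [2] suggests otherwise for large $\kappa_u$. Of the three outcomes observed there, only (a) and (b) can harm the EUs. In both, the CP withdraws her content from the neutral ISP.

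### B. Does the Market Need to be Regulated?

Now let the CP be allowed to go below the free quality. The floor protects the EUs of neutral ISPs, and it also determines how much an ISP is willing to spend on adoption.

**Theorem 4.** *Consider a symmetric market with any $N\ge2$, in which $|\xi_i-\xi_j|\le t$ almost surely for all $i,j$. Suppose that*
$$\kappa_u(\tilde q_p-\underline q)\ge\bar x+t,\qquad K_i=K:=\frac{\bar x-x^B}{e}\quad\text{for all }i. \tag{6}$$
*Then an SPNE with independent randomization in Stage 1 exists. In every such SPNE,*
$$\Delta W\le a+b-K,\qquad \Delta EUW\le a+b+x^B-K .$$
*The same holds if side-payments are banned, so that adopters provide the premium quality for free.*

**Corollary 2.** *Fix $\tilde q_f$. The floor $\underline q$ guarantees $\Delta W\ge0$ in every SPNE of every symmetric market of our model if and only if $\underline q=\tilde q_f$.*

Sufficiency is Theorem 3. For necessity, let $\underline q<\tilde q_f$, choose $\kappa_u=(\bar x+t)/(\tilde q_f-\underline q)$, and let $\tilde q_p\downarrow\tilde q_f$ in Theorem 4. Then $a+b\to0$, and the guaranteed loss tends to
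$$\frac1e\Big[\kappa_u(\tilde q_f-\underline q)-t-x^B\Big]>0 .$$
For large $\bar x$, this is about a fraction $1/e$ of the value that the CP may withhold.

The reason is that even a slightly better quality makes the CP want all EUs on the non-neutral ISPs. A sole adopter then receives the whole market, and the ISPs spend real resources competing for this position. The must-offer rule removes this prize, whereas a ban on side-payments does not.

## VI. Discussions on Generalization of the Model

We assumed that adoption and access fees are chosen together. Suppose instead that $z$ is chosen first, and is observed before the access fees are set.

**Theorem 5.** *With this order of moves and the must-offer rule, item 1 of Theorem 3 holds in every SPNE under any admissible rule. Items 2 and 3 also hold if the rule is a per-subscriber tariff and Assumption 1(a) holds with $f>0$ on $\mathbb R$.*

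We do not know whether items 2 and 3 hold for this order of moves under the side-payments (2).

Theorem 3 also applies to several CPs, all subject to the must-offer rule, whose qualities enter the utility of the EUs additively. Then $a$ and $b$ are sums over the CPs, and (iii) is imposed on each CP separately. The proof is unchanged. In Appendix B we show that simultaneous offers to several CPs have an admissible equilibrium, in which the CPs may randomize off the equilibrium path. We do not claim that it is unique.

As in [1], [2], the market is fully covered, all EUs have the same sensitivity to quality, and premium traffic does not reduce the free quality. Our results do not address throttling, congestion or the entry of new CPs. Unlike [1], [2], we exclude access fees below cost. With a negative margin, an ISP might refuse to sell the premium quality in order to shed subscribers, and Theorem 1 could fail.

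## Appendix A: Proof of Lemma 1

The distribution function of a log-concave density is log-concave [16]. Every log-concave function $g\ge0$ satisfies
$$g(r_1)g(r_4)\le g(r_2)g(r_3)\quad\text{if } r_2,r_3\in[r_1,r_4]\text{ and } r_2+r_3=r_1+r_4. \tag{7}$$

**Case (a), item 1.** Shares depend only on differences of coordinates. We may therefore take $w_i=w_i'=0$, so that $w_l\le w_l'$ for all $l\ne i$. Let
$$G(t)=\prod_{l\ne i}F(t-w_l),\qquad \tilde G(t)=\prod_{l\ne i}F(t-w'_l).$$
Then $D_i(w+\epsilon e_i)=\int f(t-\epsilon)G(t)\,dt$, and likewise for $w'$ and $\tilde G$. Hence
$$\begin{aligned}&D_i(w'+\epsilon e_i)D_i(w)-D_i(w+\epsilon e_i)D_i(w')\\&\quad=\iint_{s<t}\big[f(t-\epsilon)f(s)-f(s-\epsilon)f(t)\big]\big[\tilde G(t)G(s)-\tilde G(s)G(t)\big]\,ds\,dt .\end{aligned}$$
Both brackets are non-negative, by (7) for $f$ and for $F$. This is the first inequality. Dividing the left side by $\epsilon$ and letting $\epsilon\downarrow0$ gives the second.

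**Case (a), item 2.** Let $r<r'\le w_j$ and $d=(r'-r)/2$. The function $G(t)=\prod_{l\ne i,j}F(t-w_l)$ is non-decreasing. By (7) and the substitution $s=t+d$,
$$\begin{aligned}\phi_{ij}(r,w_{-i})&=\int f(t-w_j)f(t-r)G(t)\,dt\\&\le\int f(t-w_j+d)f(t-r-d)G(t)\,dt\\&=\int f(s-w_j)f(s-r')G(s-d)\,ds\ \le\ \phi_{ij}(r',w_{-i}).\end{aligned}$$

**Case (b).** Here $D_i(w)=\Gamma(w_i-w_j)$, so the first inequality of item 1 is (7) for $\Gamma$. For $s\ge s'$ and $r\ge0$, (7) gives $\gamma(s)\gamma(s'-r)\le\gamma(s')\gamma(s-r)$. Integrating over $r\geq 0$ gives the second inequality. Item 2 holds because an even log-concave function is non-decreasing on $(-\infty,0]$. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

**Part 1: The choice of the CP.** Suppose the CP buys the premium quality on $S\subseteq P$. An EU joins an ISP in $S$ if and only if $\max_{i\in S}Y_i+b>\max_{j\notin S}Y_j$. Since $b>0$, this is equivalent to $S\cap\mathcal C\ne\emptyset$. Thus
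$$\pi_{CP}=\kappa_{ad}\tilde q_f+a\Pr(S\cap\mathcal C\ne\emptyset)-\sum_{i\in S}s_i .$$
Adding $i\in P\setminus S$ to $S$ raises her advertising revenue by
$$a\Pr(i\in\mathcal C,\ S\cap\mathcal C=\emptyset)\ \ge\ R_i, \tag{8}$$
with equality if $S=P\setminus\{i\}$. By Assumption 2, an offer $s_i\le R_i$ is therefore accepted, whatever the other offers are.

**Part 2: Existence.** Let $w$ be as in (3), and suppose every adopter offers $R_i$. Then all offers are accepted. If ISP $i$ deviates, the other offers are still accepted. A lower offer only reduces her side-payment. A higher offer is rejected, by the equality in (8). She then loses the side-payment, and her share does not rise. Since $x_i\ge0$, no deviation is profitable.

**Part 3: Uniqueness.** Consider any equilibrium. If adopter $i$ offers $R_i$, her offer is accepted, and every rival $j$ provides at most $w_j$. She thus secures $x_iD_i(w)+R_i$, apart from the sunk cost $K_i$.

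If her offer is rejected, her coordinate is $w_i-b$, while every other coordinate is at least $w_j-b$. She then earns at most $x_iD_i(w)$. So a rejected offer is either suboptimal or tied with an accepted one. By Assumption 2, all offers are accepted. Acceptance requires $s_i\le R_i$, and the payoff she can secure requires $s_i\ge R_i$. This proves Theorem 1.

**Part 4: Corollary 1.** Property (i) is immediate. Raising $Y_i$ cannot remove $i$ from $\mathcal C$, or add another ISP to it. This gives (ii). The events in (2) are disjoint and contained in $\{P\cap\mathcal C\ne\emptyset\}$, which gives (iii).

Since ties have probability zero, the payoffs (3) with the rule (2) are continuous on $(\{0,1\}\times[0,\bar x])^N$. A game with compact metric action sets and continuous payoffs has a mixed Nash equilibrium [17]. Together with Theorem 1, this yields an SPNE. ∎

**Several CPs.** Let $R_{ik}$ be (2) with the parameters of CP $k$, where $Y$ includes the premium utility that the other CPs provide on $P$. By Part 4, the sum over $k$ is admissible. By (8), it is an equilibrium for all CPs to accept the offers $R_{ik}$.

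If ISP $i$ deviates, let the CPs keep all other contracts, and play a mixed Nash equilibrium of the finite game of accepting or rejecting her offers. From the viewpoint of CP $k$, rejections by the other CPs lower only $Y_i$. For $j\ne i$, this preserves the event $\{P\cap\mathcal C=\{j\}\}$. So by (8), keeping the other contracts is optimal. Lowering $Y_i$ also shrinks the event $\{P\cap\mathcal C=\{i\}\}$, so CP $k$ rejects any offer of $i$ above $R_{ik}$. The deviator gains neither side-payments nor EUs.

## Appendix C: Proof of Theorem 2

Let $m$ be an ISP with the smallest $w_m^B$. For $\tau\in[w_m^B,\max_iw_i]$, define
$$w_i(\tau)=\min\{\max\{\tau,w_i^B\},\,w_i\}.$$
This path runs from $w^B$ to $w$. At all but finitely many $\tau$, the coordinates in
$$S(\tau)=\{j:w_j^B<\tau<w_j\}$$
equal $\tau$ and rise at unit speed, and the others are constant. Let
$$L(\tau)=\sum_i\big[D_i(w^B)-D_i(w_i^B,w_{-i}(\tau))\big].$$
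Both $L$ and $EUW(w(\cdot))$ are Lipschitz. By (1), for almost every $\tau$,
$$L'(\tau)=\sum_{j\in S(\tau)}\sum_{i\ne j}\phi_{ij}(w_i^B,w_{-i}(\tau)),\qquad \frac{d}{d\tau}EUW(w(\tau))=\sum_{j\in S(\tau)}D_j(w(\tau)). \tag{9}$$
Fix such a $\tau$, and fix $j\in S(\tau)$.

**Part 1: Reduction to a single market.** Let $i\ne j$. If $w_i^B\ge\tau$, then $w_i(\tau)=w_i^B$. Otherwise $w_i^B\le w_i(\tau)\le\tau=w_j(\tau)$, and Lemma 1-2 applies. In both cases, $\phi_{ij}(w_i^B,w_{-i}(\tau))\le\phi_{ij}(w(\tau))$. Thus
$$\sum_{i\ne j}\phi_{ij}(w_i^B,w_{-i}(\tau))\le H_j(w(\tau)). \tag{10}$$

**Part 2: Comparison with ISP $m$.** Let $w^*$ be $w^B$ with coordinates $j$ and $m$ exchanged, so that $w_j^*=w_m^B$. We claim that $w(\tau)\succeq_jw^*$. For $l\notin\{j,m\}$,
$$w_l(\tau)-\tau\le\max\{0,w_l^B-\tau\}\le w_l^B-w_m^B=w_l^*-w_j^* .$$
If $m\ne j$, then also
$$w_m(\tau)-\tau\le0\le w_j^B-w_m^B=w_m^*-w_j^* .$$
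The claim follows.

Under Assumption 1, the share functions are invariant under relabeling the ISPs. Hence $D_j(w^*)=D_m(w^B)>0$ and $H_j(w^*)=H_m(w^B)$. By Lemma 1-1 and (4),
$$H_j(w(\tau))\le\frac{D_j(w(\tau))}{x_m^B}\le\frac{D_j(w(\tau))}{x_{\min}}. \tag{11}$$

**Part 3: Conclusion.** By (9), (10) and (11), $x_{\min}L'(\tau)\le\frac{d}{d\tau}EUW(w(\tau))$ almost everywhere. Integration gives (5).

For sharpness, let $x_j^B=x_{\min}$ and $w=w^B+\epsilon e_j$. Since the shares sum to one, the sum in (5) equals $D_j(w)-D_j(w^B)=\epsilon H_j(w^B)+o(\epsilon)$. The right side equals $\epsilon D_j(w^B)+o(\epsilon)$. By (4), the ratio of the two sides of (5) tends to one. ∎

## Appendix D: Proof of Theorem 3

Let $\vee$ denote the coordinatewise maximum. With bounded preferences, an ISP may have no subscribers and post an arbitrary fee. The next lemma allows for this.

**Lemma 2.** *Under an admissible rule, consider a distribution of $(z,x)$ at which no ISP gains by changing only her margin, as a measurable function of her action. Then, with probability one:*

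- *$w_i\ge w_i^B$ for every ISP with $D_i(w)>0$;*
- *almost every EU makes the same choice, and has the same utility, at $w$ as at $w\vee w^B$.*

*Proof.* Let $y_i=w_i-w_i^B=x_i^B+bz_i-x_i$. This depends only on the action of ISP $i$. Define
$$\mu=\min\Big\{0,\ \operatorname*{ess\,inf}\ \min_{i:\,D_i(w)>0}y_i\Big\},\qquad \hat w_l=w_l^B+\max\{y_l,\mu\}.$$

**Part 1.** On the event $\{y_l<\mu\}$, ISP $l$ almost surely has no subscribers. On this event she could lower her margin to $x_l^B+bz_l>0$. By (ii), this does not reduce $R_l$. Since the deviation is not profitable, $D_l(w_l^B,w_{-l})=0$ almost surely on this event.

There we have $\hat w_l\le w_l^B$ and $\hat w_{-l}\ge w_{-l}$, so $D_l(\hat w)=0$ as well. Thus the only coordinates in which $\hat w$ exceeds $w$ belong to ISPs that have no subscribers at $\hat w$. Hence almost every EU has the same choice and utility at $w$ as at $\hat w$. For the same reason, this also holds for $w+\epsilon e_i$ and $\hat w+\epsilon e_i$ whenever $y_i\ge\mu$ and $\epsilon>0$.

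**Part 2.** It remains to prove that $\mu=0$. Suppose $\mu<0$. Since there are finitely many ISPs, some $i$ satisfies
$$\Pr\big(\mu\le y_i\le\mu+\eta,\ D_i(w)>0\big)>0\quad\text{for every }\eta>0. \tag{12}$$
Let $g(s)=D_i(w^B+se_i)$ and $X=x_i^B-\mu/2$. By (4), $g'(0)/g(0)=1/x_i^B>1/X$. So there is $\epsilon\in(0,X)$ with $(1-\epsilon/X)g(\epsilon)>g(0)$. By continuity, there is then $\eta\in(0,-\mu/2)$ with
$$\rho:=\Big(1-\frac\epsilon X\Big)\frac{g(\eta+\epsilon)}{g(\eta)}>1 .$$

On the event $E=\{\mu\le y_i\le\mu+\eta\}$, we have $x_i\ge X$ and $w^B+\eta e_i\succeq_i\hat w$. By Part 1 and Lemma 1-1, almost surely on $E$,
$$(x_i-\epsilon)D_i(w+\epsilon e_i)\ \ge\ (x_i-\epsilon)\frac{g(\eta+\epsilon)}{g(\eta)}D_i(w)\ \ge\ \rho\,x_iD_i(w).$$
Let ISP $i$ lower her margin by $\epsilon$ on $E$. By (12), her expected revenue from EUs strictly rises. By (ii), her side-payment does not fall. This contradiction proves the lemma. ∎

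We now prove the theorem. Let $\hat w=w\vee w^B$.

**Item 1.** Since $\hat w\ge w^B$, Lemma 2 gives the claim for the EUs. By (iii),
$$\pi_{CP}=\kappa_{ad}\tilde q_f+a\sum_{i\in P}n_i-\sum_iR_i\ \ge\ \kappa_{ad}\tilde q_f .$$
A neutral ISP without subscribers earns zero. One with subscribers has $\hat w_i=w_i$, and earns
$$x_iD_i(\hat w)\le x_iD_i(w_i,w_{-i}^B)\le\pi_i^B .$$
The last step holds because $x^B$ is a Nash equilibrium of the neutral game.

**Items 2 and 3.** Let ISP $i$ deviate by always staying neutral and charging the margin $x_i^B$. She then carries the free quality, and the qualities on the other ISPs do not change. This is the step at which the must-offer rule is essential. The deviation gives
$$\mathbb E\pi_i\ \ge\ x_i^B\,\mathbb E D_i(w_i^B,w_{-i})\ \ge\ x_i^B\,\mathbb E D_i(w_i^B,\hat w_{-i}). \tag{13}$$
Define
$$\ell_i=\mathbb E\big[D_i(w^B)-D_i(w_i^B,\hat w_{-i})\big]\in[0,n_i^B].$$
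Then (13) says that $-\Delta\pi_i\le x_i^B\ell_i$.

Apply Theorem 2 to each realization of $\hat w$, and recall that $EUW(\hat w)=EUW(w)$ almost surely. This gives $x_{\min}\sum_i\ell_i\le\Delta EUW$. Therefore
$$-\sum_i\Delta\pi_i\le x_{\max}\sum_i\ell_i\le\frac{x_{\max}}{x_{\min}}\Delta EUW,$$
which is item 2. Also,
$$\Delta EUW+\sum_i\Delta\pi_i\ \ge\ -\sum_i(x_i^B-x_{\min})\ell_i\ \ge\ -\sum_i(x_i^B-x_{\min})n_i^B .$$
Adding $\Delta\pi_{CP}$ gives item 3. ∎

## Appendix E: Proof of Theorem 4

**Part 1: The later stages.** If $P=\emptyset$, the CP offers $\tilde q_f$ everywhere, by Assumption 2.

Suppose that she buys the premium quality on at least one ISP. By (6), if she offers $\underline q$ on the ISPs where she does not buy it, almost all EUs join premium ISPs, whatever the margins are. Her advertising revenue is then $\kappa_{ad}\tilde q_p$. This is the maximum possible, and it is attained only if the other ISPs have no subscribers.

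If $P\ne\emptyset$, she buys from some ISP in every equilibrium. Otherwise all offers would be at least $a$. An adopter could then offer $a/2$, become the only seller, and obtain all EUs together with a positive side-payment.

Thus, before adoption costs:

- a neutral ISP earns zero whenever another ISP adopts;
- a sole adopter earns at least her margin;
- every adopter earns at least zero, since she can make a prohibitive offer.

These three facts also hold when the premium quality is provided for free.

**Part 2: Existence.** Let a sole adopter ask $a$, and let the CP accept. If $|P|\ge2$, let all adopters ask zero, and let the CP accept all the offers. In the latter case, a positive offer is rejected and leaves the ISP without subscribers, while a negative offer is pure loss. So these are equilibria of the later stages. If side-payments are banned, the shares are the same.

For each $P$, the resulting payoffs are continuous in $x$. Hence Stage 1 has a mixed Nash equilibrium [17].

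**Part 3: Adoption.** Consider any SPNE with independent randomization in Stage 1. Let $\alpha_i=\Pr(z_i=1)$. We claim that $\sum_i\alpha_i\ge1$. This is clear if some $\alpha_i=1$. So suppose all $\alpha_i<1$, and let $Q_i=\prod_{j\ne i}(1-\alpha_j)>0$.

By Part 1, the payoff of ISP $i$ when neutral is $Q_i$ times her payoff in the neutral price game, played against the margins of her rivals conditional on their being neutral. These conditional distributions therefore form a Nash equilibrium of the neutral price game. By Lemma 2, every ISP with subscribers in that game has a margin of at most $x^B$. Since ISP $i$ is neutral with positive probability, her equilibrium payoff is at most $Q_ix^B$.

Adopting with the margin $\bar x$ gives her at least $Q_i\bar x-K$. Hence $Q_i\le K/(\bar x-x^B)=1/e$ for every $i$.

Choose $i$ with the largest $\alpha_i$. Since $-\ln(1-\alpha)\le\alpha/(1-\alpha)$,
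$$1\le-\ln Q_i\le\sum_{j\ne i}\frac{\alpha_j}{1-\alpha_j}\le\frac{\sum_{j\ne i}\alpha_j}{1-\alpha_i}.$$
This proves the claim. The expected spending on adoption is therefore at least $K$.

**Part 4: Welfare.** All payments cancel in $W$. The symmetric benchmark assigns each EU to the ISP that maximizes $v_i-c_i+\xi_i$, and the premium quality adds at most $a+b$ per EU. Hence $\Delta W\le a+b-K$.

The CP can secure her benchmark payoff, and each ISP can secure zero. Since $\sum_i\pi_i^B=x^B$, we obtain $\Delta EUW\le\Delta W+x^B$. ∎

## Appendix F: Proof of Theorem 5

Lemma 2 uses only changes of margins, so it applies in the price sub-game that follows each $z$. Item 1 follows as in Appendix D.

Now let $R_i=\lambda z_in_i$ and $f>0$. Then all shares are positive and continuously differentiable.

**Part 1: Fewer adopters make worse offers.** Let $P'\subseteq P$, and take any mixed Nash equilibria of the two price sub-games. Let $u_j$ be the minimum of the support of $w_j$ under $P$. Let $u_j'$ be the maximum of its support under $P'$. By continuity, each corresponds to a best response. We claim that $u'\le u$.

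Suppose not, and choose $j$ maximizing $u_j'-u_j>0$. Let $x_j$ and $x_j'$ be the corresponding margins. By (3), $0\le x_j'<x_j\le\bar x$. The earnings per subscriber are
$$M=x_j+\lambda\mathbf 1\{j\in P\},\qquad M'=x_j'+\lambda\mathbf 1\{j\in P'\},$$
and they satisfy $0\le M'<M$. Let $h=H_j(u)/D_j(u)>0$.

Under $P$, when ISP $j$ plays $u_j$, every realization satisfies $u\succeq_jw$. By Lemma 1-1, $\mathbb EH_j\ge h\,\mathbb ED_j$. Lowering the margin is feasible and not profitable, so $M\,\mathbb EH_j\le\mathbb ED_j$. Thus $Mh\le1$.

Under $P'$, when she plays $u_j'$, the choice of $j$ gives $w\succeq_ju$ for every realization. So $\mathbb EH_j\le h\,\mathbb ED_j$. Raising the margin is feasible and not profitable, so $\mathbb ED_j\le M'\,\mathbb EH_j$. Thus $M'h\ge1$. This contradicts $M'<M$, and proves the claim.

**Part 2: Conclusion.** Let ISP $i$ deviate by never adopting, so that each realized set $P$ is replaced by $P\setminus\{i\}$. Let her then charge the margin $x_i^B$. By Part 1, every offer her rivals make in that sub-game is at most every offer they would have made after $P$. Her payoff is therefore at least $x_i^B\,\mathbb ED_i(w_i^B,w_{-i})$, where $w$ has its equilibrium distribution. This gives (13), and the rest of Appendix D applies unchanged. ∎
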